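# Designing Social Learning Revisited: A Counterexample and a Short Proof under Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smirnov and Starkov study altruistic consumers who commit to a rule for writing product reviews. Their main theorem says that, with an infinite horizon, reviewers pool an interval of beliefs around the purchase threshold and reveal all others. This theorem cannot be proved at full strength, because it is false: for every discount factor in $(0,1)$, some utility distributions satisfy their assumptions and admit no equilibrium of that form. Existence, payoff uniqueness, and a stopping cutoff strictly below the threshold do hold under the original assumptions. The entire statement has a short proof if the value function is convex above the threshold. I derive this convexity from a condition on primitives, which normal utilities satisfy when they are informative enough relative to the discount factor.

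## 1 Introduction

A product generates information only while people keep buying it. A reviewer who cares about later buyers may therefore want her successor to try a product that is slightly too doubtful to be worth its price. Smirnov and Starkov (2025), henceforth SS, ask how such a reviewer should write. Their Theorem 1 answers that she should merge moderate experiences into one review that leaves the next consumer indifferent, and disclose everything else.

My aim was a simpler proof of that theorem at full strength. **I do not deliver one, because the theorem is false as stated.** Its proof relies on the value of the public belief being convex above the purchase threshold. But a higher belief also makes later consumers more willing to experiment. A reviewer can gain by blending good news with very good news, so that the product survives one more disappointment.

I prove three results instead. Theorem 1 gives counterexamples that meet every assumption of SS. Theorem 2 establishes, with no added assumption, that an equilibrium exists, that its value is unique, and that experimentation stops exactly below a cutoff lying strictly under the threshold. Theorem 3 recovers the whole statement of SS when the value function is convex above the threshold, and gives primitive conditions for this.

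The simplification has two sources. Measuring beliefs in odds makes the reviewer's feasible set the same in every state, so existence and uniqueness of the value come first, from one contraction. Under convexity, one chord and Jensen's inequality then replace the ten steps in which SS derive the shape of the optimal rule.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 explains the failure in an example, Section 5 states the results, and Section 6 concludes. The Appendix contains the proofs.

## 2 Literature Review

The closest work is SS. I refer to the arXiv version of April 2025, which I have not compared with the journal version. The model and the use of a contraction are theirs. The chord in my Lemma 2 is their first-order condition (their Step 10) in geometric form. The three deviations that prove Theorem 2 adapt their Steps 6, 2 and 9 so as to avoid convexity. I know of no earlier counterexample to their theorem, and of no other proof of it.

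Bénabou and Vellodi (2025) obtain disclosure of extreme experiences in a related short-horizon model with hard evidence. Kremer, Mansour and Perry (2014) and Che and Hörner (2018) study planners who induce exploration and remember what they conceal. The good-news signal in Section 4 is familiar from Keller, Rady and Cripps (2005).

The main tools are also borrowed. Certifying a disclosure rule by a convex function lying above the sender's payoff is the method of Dworczak and Martini (2019). I need only its elementary direction, which I prove. Lemma 3 is the usual merging argument from Bayesian persuasion (Kamenica and Gentzkow, 2011). Treating the odds as a martingale conditional on one state follows Smith and Sørensen (2000).

## 3 The Model

### 3.1 Primitives

Quality is $\theta\in\{L,H\}$ and the price is $c$, with $0\le L<c<H$. One consumer arrives in each period $t\in\mathbb N$. A buyer receives utility $v$, drawn independently given $\theta$ from a density $f_\theta$ with mean $\theta$. The following assumption of SS is maintained throughout.

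**Assumption.** The densities are bounded, continuously differentiable, and positive on a common open interval. The ratio $f_H/f_L$ increases continuously and strictly from $0$ to $\infty$ on that interval.

A consumer who assigns probability $p$ to $H$ buys if and only if $p\ge\bar p:=(c-L)/(H-L)$. A buyer publicly commits to a *rule*, a possibly random Borel map from $v$ to reviews. She chooses it to maximize the expected net utility of later consumers, discounted by $\beta\in(0,1)$. Non-buyers write nothing, so purchases end once the public belief falls below $\bar p$.

### 3.2 State Variables and Strategies

Beliefs never move from $p=1$, so take $p<1$, as SS do in their proof. Define
$$x:=\frac{p}{1-p}\cdot\frac{1-\bar p}{\bar p},\qquad Z:=\frac{f_H(v)}{f_L(v)}.$$
I call $x$ the *odds*. A consumer buys if and only if $x\ge1$.

From now on, **$\mathbb P$ and $\mathbb E$ are conditional on $\theta=L$.** Then $\mathbb EZ=1$, and $Z$ is atomless with full support on $(0,\infty)$. Within a period, null events are the same under both qualities. By Bayes' rule, the buyer's private odds and the odds induced by her review $m$ are
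$$X=xZ,\qquad Y=\mathbb E[X\mid m].$$

An *interval rule* has cutoffs $0<l<1<r<\infty$ with $\mathbb E[X\mid l\le X\le r]=1$. It sends a single review when $X\in[l,r]$ and reveals $X$ otherwise. In terms of beliefs, it pools an interval around $\bar p$, with endpoints in $(0,1)$, into the review $\bar p$.

### 3.3 Maximization Problem and Equilibrium

A stationary profile $\mu$ assigns a rule to each $x\ge1$, measurably. It is an *equilibrium* (a stationary Markov perfect equilibrium with commitment) if in no state the current buyer gains by announcing another rule.

Start from belief $p$. Let $\tau$ be the number of purchases, $x_\tau$ the odds when purchases end, and $\beta^\infty=0$. Discounted welfare $V^\mu(p)$ is the unconditional expectation of $(\theta-c)(1-\beta^\tau)/(1-\beta)$. The first $n$ reviews have likelihood ratio $x_n/x$, and $p(H-c)=(1-p)(c-L)x$. Hence
$$V^\mu(p)=\frac{(1-p)(c-L)}{1-\beta}\,\big[x-1+g^\mu(x)\big],\qquad g^\mu(x):=\mathbb E\big[\beta^\tau(1-x_\tau)\big]\in[0,1].\tag{1}$$
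Thus $g^\mu$ measures the gain from eventually abandoning the product.

Formula (1) also applies when the first buyer deviates, and her own utility does not depend on her rule. She therefore maximizes $\mathbb Eg^\mu(Y)$. So $\mu$ is an equilibrium if and only if $g^\mu=Tg^\mu$, where
$$TG(x):=\begin{cases}1-x,&x<1,\\ \beta\,\sup_\zeta\mathbb E\,G(x\zeta),&x\ge1,\end{cases}\tag{2}$$
and $\zeta=\mathbb E[Z\mid m]$ ranges over all rules.

## 4 A Good-News Example

This section is informal, and no proof relies on it. Suppose that a good product proves itself with probability $1/2$ at each purchase, while a bad product never does. Each disappointment halves the odds. This signal violates the Assumption, but the Appendix approximates it by admissible ones.

Let $\beta=1/2$. At odds $3/2$, one disappointment ends the market. At odds $2$ or $3$, it takes two. The corresponding gains in (1) are
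$$g(\tfrac32)=\tfrac12(1-\tfrac34)=\tfrac18,\qquad g(2)=\tfrac14(1-\tfrac12)=\tfrac18,\qquad g(3)=\tfrac14(1-\tfrac34)=\tfrac1{16}.$$
Mixing $3/2$ and $3$ with weights $2/3$ and $1/3$ gives odds $2$, and
$$g(2)=\tfrac6{48}>\tfrac5{48}=\tfrac23\,g(\tfrac32)+\tfrac13\,g(3).$$
A reviewer thus strictly prefers to pool two beliefs that both lie above the threshold.

This locates the gap in SS. Their Lemma 7, the last in their Appendix A.1, asserts that a reviewer whose belief is above $\bar p$ never gains by inducing a different belief above $\bar p$. Convexity is deduced from this. The justification is that a correctly informed successor shares the reviewer's objective. However, the induced belief also determines which purchases later consumers are willing to make. Here a reviewer with odds $3/2$ who induces odds $2$ obtains a second trial, and with it $\tfrac14(1-\tfrac38)=\tfrac5{32}>\tfrac18$.

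## 5 Infinite-Horizon Model with Commitment

In the present terms, Theorem 1 of SS is the following statement. As in their proof, payoff equivalence means having the same value at every public belief.

**Claim S.** *Exactly one equilibrium uses an interval rule at every $p\in[\bar p,1)$, and every other equilibrium is payoff-equivalent to it.*

The effect in Section 4 survives smoothing, so the claim fails.

**Theorem 1.** *Fix any $0\le L<c<H$ and $\beta\in(0,1)$. There are densities $f_L,f_H$ satisfying the Assumption, each a mixture of two normal densities, such that:*

1. *At some $p\in(\bar p,1)$, no equilibrium uses an interval rule. Hence Claim S is false.*
2. *If $\beta>2/3$, then at some $p\in(\bar p,1)$, every equilibrium induces the belief $\bar p$ with probability zero.*

By part 2, dropping the revelation of high beliefs would not rescue the claim, since the pooled review $\bar p$ can itself disappear. The remaining assertions of SS are true in general.

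**Theorem 2.** *Under the Assumption alone:*

1. *An equilibrium exists, and all equilibria have the same value function $V^*$.*
2. *In every equilibrium and at every $p\in[\bar p,1)$, there is a cutoff in $(0,\bar p)$ such that, almost surely, the next consumer buys if and only if the reviewer's private belief is at least that cutoff.*

Beliefs below the cutoff end the market, so revealing them changes no payoff. Beliefs between the cutoff and $\bar p$ must be pooled with better ones. The central economic conclusion of SS, that reviews are necessarily noisy, therefore stands.

To recover the interval form, I rule out signals like that of Section 4, which put much mass inside a possible pool and little density at its edges.

**Condition E.** The variable $Z$ has a continuous positive density. Write $\phi$ for the density of $xZ$. Whenever $x\ge1$, $1-\beta\le l<1<r$ and $\int_l^r(y-1)\phi(y)\,dy=0$, we have $M<2A$, where
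$$M:=\int_l^r\phi(y)\,dy,\qquad A:=l(1-l)\phi(l)+r(r-1)\phi(r).$$

For comparison, a density that is constant on $[l,r]$ has $M=A$.

**Theorem 3.** *Under the Assumption:*

1. *If $V^*$ is convex on $[\bar p,1)$, then Claim S holds. Conversely, if an equilibrium uses an interval rule at some state, then $V^*$ is convex above that rule's upper cutoff.*
2. *Condition E implies that $V^*$ is convex on $[\bar p,1)$.*
3. *Condition E, and hence Claim S, holds if $v\sim\mathcal N(\theta,\sigma^2)$ and*
$$\frac{(H-L)^2}{\sigma^2}\ \ge\ 4\beta\ln\frac1{1-\beta}.$$

For example, $(H-L)/\sigma\ge1.18$ suffices at $\beta=1/2$, and $(H-L)/\sigma\ge2.88$ suffices at $\beta=0.9$.

The idea behind part 1 is geometric. Draw the chord of the value function from the threshold to a point $r$, and extend it leftward until it reaches zero, at a point $l$. Exactly one choice of $r$ makes the pool $[l,r]$ average to the threshold. Replacing the value function by this line on $[l,r]$ gives a convex upper bound, which the interval rule attains.

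## 6 Conclusion

Under the assumptions of SS, committed reviewers always conceal some mildly bad news. Whether they disclose good news depends on the curvature of the value function, which those assumptions do not control. When that function is convex above the threshold, the interval form follows from a short verification argument.

Condition E is only sufficient, and I do not settle the normal case outside the range in Theorem 3. I make no claim about the three-period or cheap talk results of SS.

## Appendix

No result of SS is used. Measurability rests on two textbook facts (Bertsekas and Shreve, 1978, Propositions 7.33 and 7.27).

- If $\mathcal X$ is metrizable, $\Pi$ is compact metrizable, and $F$ is upper semicontinuous (u.s.c.) on $\mathcal X\times\Pi$, then $\max_\pi F(x,\pi)$ is u.s.c. in $x$ and has a Borel maximizer.
- A Borel family of joint laws on a product of Borel spaces has jointly Borel conditional distributions.

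### A.1 Supplementary Lemmas

Let $\mathcal G$ be the set of u.s.c. functions $G:[0,\infty)\to[0,1]$ such that

- $G(y)=1-y$ for $y<1$, and $G(1)\ge\beta\,\mathbb E(1-Z)^+$;
- $(\beta-G(y))/y$ is nonnegative and nonincreasing on $[1,\infty)$.

This set is closed under uniform limits. It contains the function $G_0$ that equals $\beta$ on $[1,\infty)$.

Given $G\in\mathcal G$, put $w(y):=G(y)+y-1$. Since $\mathbb EY=x$ under every rule, maximizing $\mathbb EG(Y)$ is the same as maximizing $\mathbb Ew(Y)$. We have $w=0$ on $[0,1)$ and $0<w(1)\le\beta$. On $[1,\infty)$,
$$w(y)=y\,k(y)-(1-\beta),\quad\text{where } k(y):=1-\frac{\beta-G(y)}y\in(0,1]\ \text{ is nondecreasing.}\tag{3}$$
In particular, $w$ is strictly increasing on $[1,\infty)$. Its chords there have slope at least $k(1)=w(1)+1-\beta\ge w(1)/\beta$.

**Lemma 1.** *The operator $T$ maps $\mathcal G$ into itself. It has a unique bounded Borel fixed point $g$, and $T^nG_0\to g\in\mathcal G$ uniformly. A profile $\mu$ is an equilibrium if and only if its rule maximizes $\mathbb Eg(Y)$ at every $x\ge1$, and then $g^\mu=g$. Such a profile exists.*

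*Proof.* Identify a rule with the joint law of $(Z,\zeta)$ on $[0,\infty)^2$. These laws form the set $\Pi$ defined by the given first marginal and by $\mathbb E[(Z-\zeta)\chi(\zeta)]=0$ for all continuous, compactly supported $\chi$. The set is tight, since $\mathbb E\zeta=\mathbb EZ=1$. It is weakly closed, since the law of $Z$ is fixed and integrable. So it is compact. For $G\in\mathcal G$, the portmanteau theorem makes $\mathbb EG(x\zeta)$ u.s.c. on $[1,\infty)\times\Pi$. Hence $TG$ is u.s.c., and a measurable profile attains the supremum in (2).

Clearly $0\le TG\le\beta$ on $[1,\infty)$, and full revelation gives $TG(1)\ge\beta\,\mathbb E(1-Z)^+$. The ratio $(1-G(y))/y$ equals $1$ on $(0,1)$, and is nonincreasing and at most $1$ on $[1,\infty)$. Therefore
$$\frac{\beta-TG(x)}x=\beta\inf_\zeta\mathbb E\left[\zeta\cdot\frac{1-G(x\zeta)}{x\zeta}\right]$$
is nonincreasing on $[1,\infty)$, and $TG\in\mathcal G$.

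Since $\|TG-TG'\|_\infty\le\beta\|G-G'\|_\infty$ for all bounded Borel $G,G'$, the claims about $g$ follow. An equilibrium has $g^\mu=Tg^\mu$, so $g^\mu=g$ and its rules maximize $\mathbb Eg(Y)$. Conversely, if the rules of $\mu$ are maximizers, then $g(x)-g^\mu(x)=\beta\,\mathbb E[g(Y)-g^\mu(Y)]$ for $x\ge1$. This forces $g^\mu=g$, so $\mu$ is an equilibrium. ∎

The next lemma is the whole characterization in the convex case.

**Lemma 2.** *Let $G\in\mathcal G$ be convex on $[1,\infty)$, and let $x\ge1$. Exactly one interval rule maximizes $\mathbb Ew(Y)$ among all rules, and its lower cutoff is at least $1-\beta$.*

*Proof.* For $r>1$ define
$$s(r):=\frac{w(r)-w(1)}{r-1},\qquad l(r):=1-\frac{w(1)}{s(r)},\qquad D(r):=\mathbb E[X-1;\ l(r)\le X\le r].$$
By convexity, $s$ and $l$ are continuous and nondecreasing. Since $s\ge w(1)/\beta$, we have $1-\beta\le l(r)<1$. Thus $D$ is continuous, strictly increasing, and negative near $r=1$. Its limit at infinity is at least $\mathbb E[X-1;X\ge1-\beta]>x-1\ge0$. So $D$ has a unique root $r$. With $l=l(r)$, this defines an interval rule.

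Let $s=s(r)$ and $\lambda(y):=s\cdot(y-l)$. This line agrees with $w$ at $1$ and at $r$. Define
$$\psi:=0\ \text{ on }[0,l],\qquad\psi:=\lambda\ \text{ on }[l,r],\qquad\psi:=w\ \text{ on }[r,\infty).$$
Then $\psi$ is convex and $\psi\ge w$. By Jensen's inequality, every rule satisfies
$$\mathbb Ew(Y)\le\mathbb E\psi(Y)\le\mathbb E\psi(X).\tag{4}$$
The interval rule $(l,r)$ gives equality twice: it induces only odds at which $\psi=w$, and it pools only where $\psi$ is affine.

Any optimal interval rule $(l',r')$ must also give equality twice. The first equality forces $l'\le l$, because $\psi>w$ on $(l,1)$. The second forces $l'\ge l$, because $\psi$ has a kink at $l$. The mean of the pool then gives $r'=r$. ∎

**Lemma 3.** *Suppose a rule maximizes $\mathbb Eg(Y)$, and $y_1<y_2$ lie in the support of $Y$. Then on $[y_1,y_2]$ the function $g$ lies weakly below its chord.*

*Proof.* Suppose $g(y)$ is strictly above the chord. Let $\lambda$ be the parallel line through $(y,g(y))$. By upper semicontinuity, $g<\lambda$ on neighborhoods $I_1$ of $y_1$ and $I_2$ of $y_2$ that lie on opposite sides of $y$. Both have positive probability.

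When $Y\in I_i$, send one new review with probability $\eta_i>0$. Choose $\eta_1/\eta_2$ so that it induces odds $y$. Other reviews keep their meaning. Conditional on the new review, the payoff rises strictly, from the mean of $g(Y)$ to the mean of $\lambda(Y)$, which is $g(y)$. This contradicts optimality. ∎

### A.2 Proof of Theorem 1

Fix a small $\varepsilon>0$. The constants in $O(\varepsilon)$ depend only on $\beta$.

**Step 1. There are admissible densities with $\mathbb P(Z>\tfrac12)\le\varepsilon$ and $\mathbb E(\tfrac12-Z)^+\le\varepsilon$.**

Let $Z_0$ be a two-valued variable with mean $1$ that equals $(1-\varepsilon)/2$ with probability $1-\varepsilon/2$. Put $Z=Z_0e^{\rho\xi-\rho^2/2}$, with $\xi$ an independent standard normal. Then $\mathbb EZ=1$, and both inequalities hold for small $\rho>0$.

Let $f_L$ be the density of $v=\alpha_0+\alpha_1\ln Z$, and set $f_H(v):=e^{(v-\alpha_0)/\alpha_1}f_L(v)$. Both are mixtures of two normal densities, and their ratio is $Z$. Since $\mathbb E[Z\ln Z]>0>\mathbb E\ln Z$, we can choose $\alpha_0$ and $\alpha_1>0$ so that the means are $L$ and $H$. The Assumption holds.

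**Step 2. On $[1,8]$, both $g(x)$ and $\bar g(x):=\sup_{y\ge x}g(y)$ equal $\gamma(x)+O(\varepsilon)$, where**
$$\gamma(x):=\beta\max\{1-x/2,\ \beta/2\}\ \text{ on }[1,2],\qquad\gamma(x):=\beta\gamma(x/2)\ \text{ for }x>2.$$

Let $x\ge1$. Since $g(y)+y$ is nondecreasing, $g(y)\le\bar g(x/2)+(x/2-y)^+$ for all $y$. At any state $x'\ge x$, Jensen's inequality gives $\mathbb E(x/2-Y)^+\le\mathbb E(x/2-xZ)^+\le x\varepsilon$. Hence
$$\bar g(x)\le\beta\,\bar g(x/2)+x\varepsilon.\tag{5}$$

For $y\in[x/2,x]$, continuity gives $t\in(\tfrac12,\infty]$ with $\mathbb E[xZ\mid Z\le t]=y$. Pooling the event $\{Z\le t\}$ and using $g\ge0$ yields
$$g(x)\ge\beta(1-\varepsilon)\,g(y)\qquad\text{for all }y\in[x/2,x].\tag{6}$$

At $x=1$, these bounds give
$$\beta(1-\varepsilon)/2\le g(1)\le\bar g(1)\le\beta\max\{\tfrac12,\bar g(1)\}+\varepsilon,$$
so $g(1)$ and $\bar g(1)$ equal $\beta/2+O(\varepsilon)$. For $x\in[1,2]$, use (5) with $\bar g(x/2)=\max\{1-x/2,\bar g(1)\}$, and (6) with $y=x/2$ and $y=1$. For $x\in(2,4]$ and then $x\in(4,8]$, use (5) and (6) with $y=x/2$. This proves the step.

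Put $a:=2-\beta$. Note that $\gamma(1)=\beta/2$, that $\gamma=\beta^2/2$ on $[a,2]$, and that $\gamma$ has slope $-\beta^2/4$ on $[2,2a]$.

**Step 3. For small $\varepsilon$, no interval rule is optimal at $x=2a$.**

If an interval rule had $r\ge a$, then
$$0=\mathbb E[X-1;\ l\le X\le r]\ge\mathbb E[X-1;\ X\le a]\ge(a-1)(1-\varepsilon)-2a\varepsilon>0.$$
So $r<a$, and both $a$ and $2a$ lie in the support of $Y$. By Step 2, the chord of $g$ from $a$ to $2$ has slope $O(\varepsilon)$, while the chord from $2$ to $2a$ has slope $-\beta^2/4+O(\varepsilon)$. Thus $g(2)$ lies strictly above the chord from $a$ to $2a$. By Lemma 3 the rule is not optimal, and Lemma 1 gives part 1.

**Step 4. For $\beta>2/3$ and small $\varepsilon$, no optimal rule at $x=2(1+a)$ has $1$ in the support of $Y$.**

Put $y^*:=1+a\in(2,2a)$ and $y_0:=(2+y^*)/2$. Jensen's inequality gives $\mathbb E(y^*-Y)^+\le2y^*\varepsilon$, so $\mathbb P(Y<y_0)=O(\varepsilon)$.

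If the support of an optimal $Y$ missed $[y_0,2a]$, we would get $g(x)\le\beta\gamma(2a)+O(\varepsilon)$. This is impossible, because $g(x)=\beta\gamma(y^*)+O(\varepsilon)$ and $\gamma(y^*)>\gamma(2a)$. So the support contains some $y_2\in[y_0,2a]$.

The chord of $g$ from $1$ to $2$ has slope $-\beta(1-\beta)/2+O(\varepsilon)$. The chord from $2$ to $y_2$ has slope $-\beta^2/4+O(\varepsilon)$, which is smaller since $\beta>2/3$. Thus $g(2)$ lies strictly above the chord from $1$ to $y_2$, and Lemma 3 excludes $1$ from the support. This gives part 2. ∎

### A.3 Proof of Theorem 2

Part 1 follows from Lemma 1 and (1). For part 2, let $w$ and $k$ correspond to $g$. Fix $x\ge1$ and an optimal rule, and label each review by the odds $Y$ that it induces. The purchase event $B:=\{Y\ge1\}$ has positive probability, since $\mathbb EY\ge1$. Choose $l\ge0$ with $\mathbb P(X\ge l)=\mathbb P(B)$.

**Step 1. Almost surely, $B=\{X\ge l\}$.**

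The law of $X$ given $X\ge l$ stochastically dominates its law given $B$. Matching quantiles on $B$ and on its complement therefore gives a variable $X'$, distributed as $X$, with $B=\{X'\ge l\}$ and $X'\ge X$ on $B$.

The joint law of $(X',Y)$ defines a rule. It induces odds $\mathbb E[X'\mid Y]$, which are at least $Y$ on $B$. Since $w$ is nonnegative and strictly increasing on $[1,\infty)$, this rule is strictly better unless $X'=X$ almost surely on $B$. So $B\subseteq\{X\ge l\}$ almost surely, and the two events have equal probability.

**Step 2. The cutoff satisfies $l\ge1-\beta$.**

Suppose not. Keep the old reviews on $B':=\{X\ge1-\beta\}$ and reveal $X$ elsewhere. On $B'$ the new odds satisfy $Y'\ge Y\ge1$. By (3) and iterated expectations,
$$\begin{aligned}\mathbb Ew(Y')&=\mathbb E[Xk(Y')-(1-\beta);B']\ \ge\ \mathbb E[Xk(Y)-(1-\beta);B']\\&>\mathbb E[Xk(Y)-(1-\beta);B]\ =\ \mathbb Ew(Y).\end{aligned}$$
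The strict inequality holds because $Xk(Y)\le X<1-\beta$ on $B\setminus B'$, which has positive probability. This contradicts optimality.

**Step 3. The cutoff satisfies $l<1$.**

Suppose not, and let $J:=\{1-\delta<X<1\}$ for small $\delta>0$. Send one new review on $J$, and also send it on $B$ with independent probability
$$\eta:=\frac{\mathbb E[1-X;J]}{\mathbb E[X-1;B]}\le\frac{\delta\,\mathbb P(J)}{\mathbb E[X-1;B]}.$$
This review induces odds $1$, and the old reviews on $B$ keep their meaning. The payoff rises by at least $w(1)\mathbb P(J)-\eta\,\mathbb Ew(Y)$, which is positive for small $\delta$. This again contradicts optimality. ∎

### A.4 Proof of Theorem 3

The transformation from $g$ to $V^*$ in (1) preserves pointwise order and maps affine functions of $x$ onto affine functions of $p$. So $V^*$ is convex on an interval exactly when $g$ is convex on the corresponding interval.

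**Step 1. Convexity implies Claim S.**

Apply Lemma 2 to $g$ at every $x\ge1$. The cutoffs are Borel in $x$, because the upper cutoff is below a number $r$ exactly when $D(r)>0$. By Lemma 1, these rules form the only equilibrium in interval rules, and all equilibria share its value.

The converse in part 1 follows from Lemma 3, since an interval rule has all of $[r,\infty)$ in the support of $Y$.

**Step 2. Condition E implies convexity.**

Call $G\in\mathcal G$ *regular* if it is convex on $[1,\infty)$ and differentiable on $(1,\infty)$. The function $G_0$ is regular and $T^nG_0\to g$, so it suffices to show that $T$ preserves regularity. Take a regular $G$, and let $S(x)$ be the maximum of $\mathbb Ew(Y)$ at state $x$. Then $TG(x)=\beta(S(x)+1-x)$ for $x\ge1$.

Fix $x>1$. Take $l,r,s,\lambda,\psi$ from Lemma 2, and let $\phi$ be the density of $X=xZ$. At the nearby state $(1+h)x$, pool the event $(1-u)l\le X\le(1-u)r$ and reveal the rest. The pool induces odds $1$ when
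$$\int_{(1-u)l}^{(1-u)r}\big((1+h)y-1\big)\phi(y)\,dy=0.$$
At $h=u=0$, the left side has partial derivatives $M$ in $h$ and $-A$ in $u$. The implicit function theorem gives a solution $u=\kappa h+o(h)$, where $\kappa:=M/A\in(0,2)$ by Condition E. For small $|h|$, this rule earns
$$\Lambda(h,u):=\int_{(1-u)l}^{(1-u)r}\lambda\big((1+h)y\big)\phi(y)\,dy+\int_{(1-u)r}^\infty w\big((1+h)y\big)\phi(y)\,dy.$$

The function $\Lambda(h,0)$ is convex in $h$ near $0$, and $\Lambda(0,0)=S(x)$. Moreover,
$$\Lambda(h,u)-\Lambda(h,0)=\int_{(1-u)l}^{l}\lambda\big((1+h)y\big)\phi(y)\,dy+\int_{(1-u)r}^{r}(w-\lambda)\big((1+h)y\big)\phi(y)\,dy.$$
Here $\lambda$ vanishes at $l$, and $w-\lambda$ vanishes at $r$. Substitute $y=(1-t)l$ and $y=(1-t)r$, and expand the integrands to first order. The difference equals
$$C\int_0^u(h-t)\,dt+o(h^2)=C\kappa\left(1-\frac\kappa2\right)h^2+o(h^2),$$
where $C:=s\,l^2\phi(l)+(w'(r)-s)\,r^2\phi(r)>0$. It is therefore nonnegative for small $|h|$, and
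$$S((1+h)x)+S((1-h)x)\ge\Lambda(h,0)+\Lambda(-h,0)\ge2S(x).\tag{7}$$

Suppose $S$ rose above one of its chords. Since $S$ is u.s.c., the excess would have a largest maximizer, which is interior and violates (7). So $S$ is convex on $[1,\infty)$.

By (4), $S(x')\le\mathbb E\psi(x'Z)$ for all $x'\ge1$, with equality at $x$. The right side is differentiable, because $\psi$ is convex and Lipschitz and $Z$ is atomless and integrable. A convex function touched from above by a differentiable one is differentiable at the point of contact. Hence $TG$ is regular.

**Step 3. Normal utilities in the stated range satisfy Condition E.**

Put $d:=(H-L)/\sigma$. Then $\ln Z$ has law $\mathcal N(-d^2/2,d^2)$ under $L$ and $\mathcal N(d^2/2,d^2)$ under $H$. Take $x,l,r$ as in Condition E.

The event $\{l\le Z\le1/l\}$ is equally likely under both qualities, so $\int_l^{1/l}(y-1)\phi(y)\,dy=0$ when $x=1$. Raising $x$ multiplies $\phi$ by a positive increasing function of $y$, which makes this integral nonnegative. Hence $r\le1/l$.

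Next, $(y\phi(y))'=-d^{-2}(\ln y+\text{const})\,\phi(y)$. Integrate the derivative of $(y-1)y\phi(y)$ over $[l,r]$. Since $\int_l^r(y-1)\phi(y)\,dy=0$, the constant may be replaced by $-\ln r$, giving
$$A=M-\frac1{d^2}\int_l^r(1-y)\ln\frac ry\,\phi(y)\,dy.$$
For $y\in(l,r]$,
$$(1-y)\ln\frac ry<(1-l)\ln\frac rl\le2\beta\ln\frac1{1-\beta}\le\frac{d^2}2.$$
Therefore $A>M/2$. ∎
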